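# Gaussianity Measures Detect the Direction of Nonlinear Dissipative Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Gaussianization of time-reversed residuals does not require a linear model. Consider a system driven by non-Gaussian Lévy noise whose large fluctuations relax at a rate between two positive constants. Its drift may be nonlinear, time-varying and dependent on hidden variables. It may be sampled at any rate, superposed with other such systems and observed with errors. Then the backward residuals of a *linear* fit are more Gaussian than the forward ones, by an explicit factor, in a sense given by their empirical cumulant generating function. No moments, stationarity or mixing are assumed. This yields a single decision rule that is consistent over the whole class, and a nonlinear version of Weiss's theorem on reversibility. For fast sampling, we also show that the cumulant formula known for AR(1) processes holds to first order for essentially arbitrary drifts.

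## 1 Introduction

The direction of a time series can often be recovered by fitting a linear model both ways and keeping the ordering whose residuals are less Gaussian. This rule was proposed in [Hernández-Lobato *et al.*, 2011], where it is justified for AR(1) processes whose noise has cumulants of all orders. That work also reports good results on EEG recordings and on noise without cumulants, and finds that the effect is strongest near the golden ratio conjugate.

Real recordings are rarely linear processes. They are samples of nonlinear systems with unobserved parts, mixed together and measured with error. The residuals of a linear fit are then typically dependent on the regressors in both directions, so the usual identifiability argument does not apply. One would like to know whether Gaussianity still points the right way.

We show that it does, for a large nonparametric class of systems. Two properties suffice: the noise has jumps, and large fluctuations relax at a rate that is bounded above and below. Under these conditions a large value appears abruptly and disappears gradually, and any first-order linear fit with a coefficient in $(0,1)$ detects the difference. The result holds for every nonzero Lévy measure, from bounded jumps hidden under Brownian noise to tails with no logarithmic moment. The drift need not even be adapted to the noise. In the linear case we obtain the exact size of the effect, and the golden ratio reappears without any use of cumulants.

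## 2 Reversibility in Nonlinear Time Series

A stationary series is reversible when its law does not change if the order of time is inverted. Apart from some moving averages with symmetric or antisymmetric coefficients, a reversible ARMA process is Gaussian [Weiss, 1975]. More strongly, a non-Gaussian causal ARMA process with a nontrivial autoregressive part admits no causal ARMA model in the opposite direction [Peters *et al.*, 2009]. We seek statements of this second kind for the following class.

Fix a sampling interval $\Delta>0$ and constants $0<\gamma\le K$. A *source* is a càdlàg process in $\mathbb R^d$ that satisfies, path by path,

$$dX_s=b_s\,ds+dG_s+dL_s,\qquad s\ge0, \tag{1}$$

with an arbitrary initial value. Here $L$ is a Lévy process, that is, a process with stationary independent increments. It is non-Gaussian exactly when it has jumps. The drift $b$ is any measurable process such that

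$$\langle b_s,X_s\rangle\le-\gamma|X_s|^2,\qquad |b_s|\le K|X_s|. \tag{2}$$

Call a sequence of random variables $g_t$ *sub-Gaussian* if $\sup_t\mathbf E\exp(cg_t^2)<\infty$ for some $c>0$. The disturbance $G$ is any càdlàg process for which the sequence $\sup_{0\le s\le\Delta}|G_{t\Delta+s}-G_{t\Delta}|$, $t=0,1,\ldots$, is sub-Gaussian.

Condition (2) only restricts the drift far from the origin. If a locally bounded drift $b(x)$ satisfies it outside a ball, we can replace $b(x)$ by $-\gamma x$ inside the ball and move the bounded difference into $G$.

The *signal* of a source is the sampled magnitude $|X_{t\Delta}|$ or, if $d=1$, optionally the value $X_{t\Delta}$ itself. A *dissipative series* is a sum of the signals $U^1,\ldots,U^m$ of finitely many sources plus a sub-Gaussian measurement error:

$$U_t=U^1_t+\cdots+U^m_t+\zeta_t,\qquad t=0,1,2,\ldots \tag{3}$$

The Lévy processes $L^1,\ldots,L^m$ are mutually independent. Nothing else is assumed independent: drifts, disturbances and errors may depend on one another and on the whole path of the noise. The series is *driven by non-Gaussian noise* if at least one $L^i$ has jumps. We write

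$$\psi=e^{-K\Delta},\qquad \phi=e^{-\gamma\Delta},\qquad 0<\psi\le\phi<1 .$$

## 3 Main Result

Given $U_0,\ldots,U_N$ and a coefficient $\rho\in[0,1]$, the forward and backward residuals are

$$e_t=U_t-\rho U_{t-1},\qquad \tilde e_t=U_{t-1}-\rho U_t,\qquad t=1,\ldots,N. \tag{4}$$

For $N\ge8$ we compare them in the norm

$$\|x\|=\inf\Big\{c>0:\ \frac1N\sum_{t=1}^N\exp(|x_t|/c)\le\log N\Big\}. \tag{5}$$

Thus $1/\|x\|$ is the point at which the empirical cumulant generating function of $|x_t|$ reaches the level

$$a=\log\log N .$$

Throughout, "w.h.p." means with probability tending to one as $N\to\infty$.

For $\alpha,\beta\in[-1,1]$, let $F_t=\alpha U_{t-1}+\beta U_t$ and

$$\underline h=\max\Big\{|\beta|,\min_{\Phi\in[\psi,\phi]}|\alpha+\beta\Phi|\Big\},\qquad 
\overline h=\max\Big\{|\beta|,\max_{\Phi\in[\psi,\phi]}|\alpha+\beta\Phi|\Big\}.$$

The following estimate is derived in Appendix A.

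**Proposition 3.1.** *Let $U$ be a dissipative series driven by non-Gaussian noise. There is $c>0$ such that, for every $\delta>0$, there are random variables $\Pi_N$ for which, w.h.p., $\Pi_N\ge c/\log a$ and*

$$(\underline h-\delta)\,\Pi_N\le\|F\|\le(\overline h+\delta)\,\Pi_N\qquad\text{for all }\alpha,\beta\in[-1,1]. \tag{6}$$

*If instead all the $L^i$ are Gaussian, there is a constant $C$ such that, w.h.p., $\|F\|\le Ca^{-1/3}$ for all $\alpha,\beta\in[-1,1]$.*

**Theorem 3.2.** *Let $U$ be a dissipative series driven by non-Gaussian noise, and let $\delta>0$. Then w.h.p., simultaneously for all $\rho\in[0,1]$,*

$$\max\{\rho,\,1-\rho\phi\}-\delta\ \le\ \frac{\|\tilde e\|}{\|e\|}\ \le\ \max\{\rho,\,1-\rho\psi\}+\delta . \tag{7}$$

*Proof.* For $(\alpha,\beta)=(-\rho,1)$ we have $\underline h=\overline h=1$, because $|\Phi-\rho|\le1$. For $(\alpha,\beta)=(1,-\rho)$ we have $\underline h=\max\{\rho,1-\rho\phi\}$ and $\overline h=\max\{\rho,1-\rho\psi\}$. Apply (6) with a smaller $\delta$ and divide. □

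For every $\rho\in(0,1)$, the maximum on the right of (7) is strictly smaller than one. The reason is that the values which determine (5) are produced, from a quiet state, by jumps within a single sampling interval. A forward residual registers the whole peak. The backward residuals register at most the fraction $\rho$ of it on arrival, and at most the fraction $1-\rho\psi$ during the decay. The main work is to show that this abrupt route dominates for every Lévy measure. This includes bounded jumps, for which a large value requires many of them.

**Corollary 3.3.** *Let $U$ and $U'$ be dissipative series, possibly with different sources, constants and sampling intervals. Suppose that $(U_N,\ldots,U_0)$ and $(U'_0,\ldots,U'_N)$ have the same law for every $N$. Then all the Lévy processes in both models are Gaussian.*

*In particular, let $b:\mathbb R\to\mathbb R$ be Lipschitz with $\limsup_{|x|\to\infty}b(x)/x<0$, and let $X$ be a stationary solution of $dX_s=b(X_s)\,ds+dL_s$. For any $\Delta>0$, the series $X_{t\Delta}$ is reversible if and only if $L$ is Gaussian.*

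*Proof.* Take $\rho=1/2$. Reversal exchanges the two residual vectors, up to the order of their entries. If both models had jumps, Theorem 3.2 would make $\|\tilde e\|/\|e\|$ both smaller and larger than one w.h.p. If only one had jumps, Proposition 3.1 would make these norms both at least a constant times $1/\log a$ and at most a constant times $a^{-1/3}$. Both cases are impossible.

This also proves the "only if" part of the second statement. The "if" part is the classical reversibility of stationary scalar diffusions [Kent, 1978]. □

When $\gamma=K$, the bounds in (7) coincide. This is the case for a linear drift with any bounded nonlinear perturbation. For $\rho=\phi$ we obtain

$$\|\tilde e\|/\|e\|\ \to\ \max\{\phi,\,1-\phi^2\}\qquad\text{in probability}. \tag{8}$$

The limit is smallest at $\phi=(\sqrt5-1)/2$. It equals the limit of $c_n(\phi)^{1/n}$ over even $n$, where

$$c_n(\phi)=(-\phi)^n+\frac{(1-\phi^2)^n}{1-\phi^n} \tag{9}$$

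is the ratio of backward to forward cumulants found for AR(1) processes in [Hernández-Lobato *et al.*, 2011]. Equation (8) needs no cumulants. For linear dynamics with Cauchy noise, both residuals have Cauchy distributions, yet (8) holds. In that case Gaussianization is a property of the sample and not of the marginal law.

## 4 Gaussianity Measures

The norm (5) measures the departure from Gaussian tails. A Gaussian series with bounded mean and variance has norm at most $a^{-1/3}$ w.h.p., which is negligible compared with $1/\log a$. Hence (7) also describes the ratio between the excesses of the two norms over the Gaussian value. The comparison is not an effect of scale, because the two sums of squared residuals differ only by the boundary term $(1-\rho^2)(U_N^2-U_0^2)$.

The decision rule is to **select the ordering whose residuals have the larger norm (5)**. By Theorem 3.2, its error probability tends to zero for every dissipative series driven by non-Gaussian noise. One may take $\rho=1/2$, which leaves nothing to estimate or tune. Since (7) is uniform in $\rho$, one may also use the empirical autocorrelation, clipped to a fixed compact subinterval of $(0,1)$.

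A cumulant of fixed order can give the wrong answer in this class (Section 6.2). It gives the right answer when sampling is fast, and then condition (2) is not needed.

**Theorem 4.1.** *Let $X$ be a stationary real process with $dX_s=b_s\,ds+dL_s$, where $L$ is a Lévy process independent of $X_0$ and $b$ is any measurable process. Fix $n\ge3$. Suppose that $\mathbf E|X_0|^n$, $\mathbf E|L_1|^n$ and $\sup_s\mathbf E|b_s|^n$ are finite, that $\operatorname{var}X_0>0$, and that the cumulant $\kappa_n(L_1)$ is not zero. Let $\rho$ be the correlation of $X_0$ and $X_\Delta$, and put $e=X_\Delta-\rho X_0$ and $\tilde e=X_0-\rho X_\Delta$. As $\Delta\to0$,*

$$\frac{\kappa_n(\tilde e)}{\kappa_n(e)}=c_n(\rho)+o(\Delta)=(-1)^n\Big(1-\frac{n\operatorname{var}L_1}{2\operatorname{var}X_0}\,\Delta\Big)+o(\Delta).$$

The proof is in Appendix A.5. For even $n\ge4$, $\kappa_n(L_1)$ is the $n$-th moment of the Lévy measure, so it is positive whenever $L$ has jumps. For ergodic systems that satisfy these conditions with $n=4$, the fourth-cumulant rule is therefore consistent at every sufficiently small $\Delta$. This covers superlinear drifts such as $x-x^3$, and drifts that contain hidden variables with jumps of their own.

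## 5 Related Work

The results of [Weiss, 1975; Peters *et al.*, 2009] were extended to vector ARMA processes in [Bauer *et al.*, 2016], together with a consistency theorem for a rule based on independence tests. Subsampled linear models are studied in [Gong *et al.*, 2015]. In [Hernández-Lobato *et al.*, 2016], Gaussianity measures are applied to nonlinear relations under the assumption that these become linear in a kernel feature space.

Nonlinear additive noise models [Hoyer *et al.*, 2009] require the observed effect to be a function of the observed cause plus independent noise. Sampling a nonlinear flow, mixing sources or adding measurement errors generally destroys this structure. Reverse-time models for nonlinear recursions are constructed in [Dasgupta *et al.*, 2026], but not for the purpose of inferring a direction from data.

The closest methods are those that use extremes. Causal order in linear models is inferred from tails in [Gnecco *et al.*, 2021], with an application to the direction of time. Granger causality in nonlinear autoregressions is treated similarly in [Bodik *et al.*, 2024]. Both identify the direction under regularly varying noise. Theorem 3.2 needs neither heavy tails nor any regularity of the tails.

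The picture of a sudden rise and a slow decay is old. It motivates shot noise models of river flow [Weiss, 1977]. It contrasts with Gaussian equilibrium fluctuations, which grow along the mirror image of their relaxation [Onsager and Machlup, 1953]. Jump noise is known in physics to break this symmetry [Kuśmierz *et al.*, 2016]. Our proof also draws on two familiar ideas. One is the role of single large innovations in the extremes of moving averages [Rootzén, 1986]. The other is that non-Gaussian infinitely divisible laws have tails at least as heavy as Poisson tails, on a logarithmic scale [Sato, 1999, Section 26]. What we add is a quantitative statement about one sample path, valid for all Lévy measures and all drifts satisfying (2).

## 6 Examples

### 6.1 Systems Covered by the Theory

*Networks observed through one sensor.* Let each node of a finite network follow $dX^i_s=(-\gamma_iX^i_s+f^i_s)\,ds+dL^i_s$, with $\gamma_i>0$ and independent $L^i$. The inputs $f^i_s$ may be arbitrary bounded functions of the history of all nodes, as with sigmoidal couplings and delays. Any linear combination of the nodes is a dissipative series. It suffices that one node with a nonzero weight has jumps.

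*Multistable and modulated systems.* The double-well drift $b(x)=-x+2\tanh x$ is covered with $\gamma=K=1$. The relaxation rate may also be switched arbitrarily within $[\gamma,K]$ by a hidden process. The term $G$ accommodates fractional Brownian motion and Brownian noise with bounded stochastic volatility.

*Discrete-time autoregressions.* The results of Section 3 also hold for sources $X_t=\Phi_tX_{t-1}+g_t+\epsilon_t$. Here the $\Phi_t\in[\psi,\phi]$ are arbitrary, $g_t$ is sub-Gaussian, and the $\epsilon_t$ are i.i.d. and infinitely divisible (see the remark after Lemma A.1). This includes Laplace, Student, gamma and stable innovations.

### 6.2 Limits of the Theory

*A fixed cumulant can fail.* Take a sampled linear source with coefficient $\phi$ whose innovations have fourth cumulant $k>0$. Add as measurement error an independent time-reversed AR(1) process with the same coefficient, whose innovations are bounded and have fourth cumulant $k'>k$. For $\rho=\phi$, both residual cumulants are positive and

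$$\kappa_4(e)-\kappa_4(\tilde e)=(1-c_4(\phi))(k-k')<0 .$$

The fourth-cumulant rule selects the wrong direction, while (8) still holds.

*The bound $K$ cannot simply be dropped.* An unbounded relaxation rate can return a compound Poisson source to zero in the middle of each sampling interval. The samples can then be i.i.d.

*One coordinate of a vector source may be reversible.* Let $T_j$ be the points of a stationary Poisson process. Let $g\ge0$ be a smooth bump supported in $[0,1]$ and symmetric about $1/2$. Put

$$X^{(1)}_s=\sum_{T_j\le s}e^{-(s-T_j)},\qquad X^{(2)}_s=\varepsilon\sum_jg(s-T_j).$$

Both $X^{(2)}$ and its derivative are bounded by a constant times $\varepsilon X^{(1)}$, so the pair satisfies (2) for small $\varepsilon$. However, $X^{(2)}$ is reversible. Some restriction on what is observed, as in (3), is therefore necessary.

## 7 Concluding Remarks

Time-reversed residuals become more Gaussian in systems that are driven by jumps and relax at a bounded rate, whether or not the fitted linear model is correct. For these systems the direction of time is identifiable at every sampling rate, and one rule finds it without estimating the dynamics.

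The guarantee is asymptotic. We give no rate, and convergence may be very slow when the jumps are small compared with the Gaussian noise. For a vector source, the magnitude must be computed in an inner product for which (2) holds. We have not settled the case of sublinear or superlinear drifts at a fixed sampling interval, and our results do not cover the rule based on the Maximum Mean Discrepancy.

## A Derivations

Write $A=\log N$, so that $a=\log A$, and take $N$ large. In Sections A.2 to A.4, time is rescaled so that $\Delta=1$.

### A.1 Properties of the Norm

The vectors with $N^{-1}\sum_t e^{|x_t|}\le A$ form a bounded, symmetric, convex neighborhood of the origin, so (5) is a norm. It is nondecreasing in each $|x_t|$ and invariant under permutations. Hence shifting a sequence and padding it with zeros does not increase its norm. The constant sequence $1$ has norm $1/a$. We use three further facts.

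**(N1)** $\|\max(|x|,|x'|)\|\le(1+1/a)\max(\|x\|,\|x'\|)$.

Indeed, at $c=\max(\|x\|,\|x'\|)$ the average in (5) is at most $2A\le A^{1+1/a}$. Jensen's inequality gives the claim.

**(N2)** If $c_N$ is deterministic and $\max_{t\le N}\mathbf E\exp(|x_t|/c_N)=o(A)$, then $\|x\|\le c_N$ w.h.p.

This is Markov's inequality. A sub-Gaussian sequence satisfies $\mathbf Ee^{\theta|g_t|}\le e^{C(1+\theta^2)}$, so its norm is at most $a^{-1/3}$ w.h.p.

**(N3)** For a nonempty set $S$ of fewer than $N$ indices,

$$\frac{\min_{t\in S}|x_t|}{\log(AN/|S|)}\le\|x1_S\|\le\frac{\max_{t\in S}|x_t|}{\log(N/|S|)} .$$

Both bounds follow directly from (5) and $A\ge2$. In particular, $\max_t|x_t|\le\|x\|\log(AN)$.

### A.2 One Sampling Step

Fix $\eta>0$. Call a jump $z$ of one of the $L^i$ *big* if its size $|z|$ exceeds $\eta$. Let $M^i$ be $G^i+L^i$ with the big jumps of $L^i$ removed. Let $S^i_t$ be the total size of the big jumps of $L^i$ in $(t-1,t]$, and put

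$$r^i_t=(1+K)\sup_{t-1\le s\le t}|M^i_s-M^i_{t-1}|,\qquad r_t=\sum_ir_t^i .$$

**Lemma A.1.** *For each source and each $t\ge1$ there is $\Phi^i_t\in[\psi,\phi]$ such that*

$$U^i_t=\Phi^i_tU^i_{t-1}+\xi^i_t,\qquad|\xi^i_t|\le S^i_t+r^i_t,\qquad|U^i_t|\ge|\Xi^i_t|-|U^i_{t-1}|-r^i_t . \tag{10}$$

*Here $\Xi^i_t=\sum_s\Gamma^i(t,s)z_s$ is a sum over the big jumps $z_s$ of $L^i$ at times $s\in(t-1,t]$. The matrices $\Gamma^i(t,s)$ satisfy, for all $z$,*

$$\psi|z|\le|\Gamma^i(t,s)z|\le|z|,\qquad|\Gamma^i(t,s)z-z|\le K(t-s)|z|. \tag{11}$$

*Proof.* Drop the index $i$. When $x=X_s\ne0$, write $b_s=-\mu_sx+b^\perp$ with $b^\perp$ orthogonal to $x$, and define

$$B_s=\mu_sI+\big(x(b^\perp)^{\mathsf T}-b^\perp x^{\mathsf T}\big)/|x|^2 .$$

When $x=0$, take $\mu_s=\gamma$ and $B_s=\gamma I$. Then $b_s=-B_sX_s$, and the symmetric part of $B_s$ is $\mu_sI$. By (2), $\mu_s\in[\gamma,K]$ and the operator norm of $B_s$ is at most $K$.

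Let $\Gamma(t,s)$ be the fundamental matrix of $\dot y=-By$. Differentiating $|y|^2$ gives $|\Gamma(t,s)z|=\exp(-\int_s^t\mu)\,|z|$, and (11) follows. Put $W_s=M_s-M_{t-1}$. Variation of constants, applied to $X-W$, gives

$$X_t=\Gamma(t,t-1)X_{t-1}+\Xi_t+W_t-\int_{t-1}^t\Gamma(t,s)B_sW_s\,ds .$$

The last two terms have total magnitude at most $r_t^i$. This proves (10) for either kind of signal, with $\Phi_t=\exp(-\int_{t-1}^t\mu)$. □

The dynamics enter the rest of the proof only through this lemma. For the discrete-time sources of Section 6.1 it holds with $\Gamma=I$, after writing $\epsilon_t=L_t-L_{t-1}$ and regarding $g_t$ as the increment of $G$.

### A.3 The Noise

Suppose that there are jumps. By independence, the jumps of all the $L^i$ form one Poisson process, marked by source and value. Let $\nu$ be its intensity per unit time, and choose $z_0>0$ with $\lambda_0=\nu(|z|>z_0)>0$.

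Fix a small $\varepsilon>0$ and an integer $w\ge1$ with $\phi^w\le\varepsilon$. Put $\eta=\varepsilon z_0$ and $\lambda=\nu(|z|>\eta)$. Constants $C$ depend only on $\gamma$, $K$ and the dimensions. Positive constants $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$ and on the model, but not on $N$.

For $0<u<\lambda$, let $q(u)=\inf\{x:\nu(|z|>x)\le u\}$. Breaking ties at random, give each big jump a *rank* $u$ with $|z|=q(u)$, so that times and ranks form a unit-rate Poisson process on $(0,\infty)\times(0,\lambda)$. Call a big jump *extreme* if its rank is below $A/N$, and *ordinary* otherwise. Define the deterministic scale

$$\sigma=\sup_{A/N\le u<\lambda}\frac{q(u)}{\log(a/u)}\ \ge\ \frac{z_0}{2\log a}. \tag{12}$$

The inequality follows by taking $u=\lambda_0/2$. In particular, $a^{-1/3}=o(\sigma)$.

Let $v_t$ and $y_t$ be the total sizes of the ordinary and of the extreme jumps in $(t-1,t]$. The sequences $v,y,r$ are set to zero for $t\le0$. Put

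$$V_t=v_t+v_{t-1}+\cdots+v_{t-w},\qquad \mathcal T=\{t\le N:y_t>0\}.$$

**Lemma A.2.** *The following statements hold w.h.p.*

*(a) $\|r\|\le C\varepsilon\sigma$ and $\|V\|\le(1+\varepsilon)\sigma$.*

*(b) There are at most $2A$ extreme jumps in $(0,N]$. They are more than $w+1$ apart, and $N\notin\mathcal T$. For every $\tau\in\mathcal T$, both $V_{\tau-1}$ and $V_{\tau+w}$ are at most $\varepsilon\sigma\log N$.*

*(c) There are a source $i$ and a nonempty set $\mathcal B\subset\{1,\ldots,N-1\}$ such that, for every $t\in\mathcal B$, all big jumps in $(t-w-1,t+1]$ belong to source $i$ and lie in $(t-1,t]$, and*

$$|\Xi^i_t|\ge(1-5\varepsilon)\,\sigma\log(AN/|\mathcal B|).$$

*Proof of (a).* Let $Z$ be a coordinate of some $L^i$ with its big jumps removed. The Lévy–Khintchine formula gives

$$\log\mathbf E\exp\{\theta(Z_1-\mathbf EZ_1)\}\le C_\varepsilon\theta^2e^{|\theta|\eta}.$$

Take $\theta=\pm\log a/(2\eta)$. Doob's inequality then yields

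$$\mathbf E\exp\Big(|\theta|\sup_{s\le1}|Z_s|\Big)\le\exp(C_\varepsilon\sqrt a\,\log^2a)=o(A).$$

By (N2) and (12), the sequence $\sup_{t-1\le s\le t}|Z_s-Z_{t-1}|$ has norm at most $2\eta/\log a\le4\varepsilon\sigma$ w.h.p. The disturbances contribute $o(\sigma)$. Summing over coordinates gives the bound on $\|r\|$.

An ordinary jump of rank $u$ has size at most $\sigma\log(a/u)$. Therefore

$$\mathbf E\exp\frac{V_t}{(1+\varepsilon)\sigma}\le\exp\Big((w+1)\int_0^\lambda(a/u)^{1/(1+\varepsilon)}du\Big)=e^{o(a)}=o(A), \tag{13}$$

and (N2) applies.

*Proof of (b).* The number of extreme jumps in $(0,N]$ is Poisson with mean $A$. The expected number of pairs within distance $w+1$ is $O(A^2/N)$, and $\mathbf P(N\in\mathcal T)\le A/N$. Ordinary jumps are independent of extreme ones. So, when $|\mathcal T|\le2A$, (13) and a union bound show that the last claim fails with conditional probability at most $4A^2N^{-\varepsilon/(1+\varepsilon)}\to0$.

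*Proof of (c).* Choose $u_*\in[A/N,\lambda)$ such that

$$q(u_*)\ge(1-\varepsilon)\sigma\ell,\qquad\text{where }\ell=\log(a/u_*).$$

Note that $\ell\ge\log(a/\lambda)\to\infty$. Cover the state space of each source by finitely many cones $\{z:\langle\mathbf n,z\rangle\ge(1-\varepsilon)|z|\}$ with $|\mathbf n|=1$. Jumps of size at least $q(u_*)$ are big and occur at total rate at least $u_*$. Hence, for some source $i$ and some cone, such jumps occur in that cone at rate at least $c_\varepsilon u_*$. Call these jumps *aligned*. Put

$$k=1\ \text{ if }\ell\ge a/\varepsilon,\qquad k=\lfloor a\rfloor\ \text{ otherwise}.$$

Say that $t$ is a *burst* if $(t-w-1,t+1]$ contains exactly $k$ big jumps, all of them aligned and all in $(t-\varepsilon/(1+K),t]$. At a burst, (11) gives

$$|\Xi^i_t|\ge\langle\mathbf n,\Xi^i_t\rangle\ge(1-2\varepsilon)kq(u_*)\ge(1-3\varepsilon)\sigma k\ell . \tag{14}$$

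The probability of a burst is

$$p\ge e^{-\lambda(w+2)}(c_\varepsilon u_*)^k/k!\,.$$

Since $k\le a$, this implies $\log(1/p)\le k\ell+C_\varepsilon k$. In the first case, $Np\ge c_\varepsilon Nu_*\ge c_\varepsilon A$. In the second, $\log(1/p)=O(a^2)=o(\log N)$. In both cases $Np\to\infty$.

Let $\mathcal B$ be the set of bursts of the form $t=j(w+2)-1\le N-1$ with $j\ge1$. Their windows are disjoint, so $|\mathcal B|$ is binomial, and $|\mathcal B|\ge c_\varepsilon Np$ w.h.p. Consequently,

$$\log(AN/|\mathcal B|)\le a+k\ell+C_\varepsilon k\le(1+2\varepsilon)k\ell .$$

The last step uses $a\le\varepsilon k\ell$ and $C_\varepsilon\le\varepsilon\ell$, which hold in both cases for large $N$. Combining this with (14) proves (c). □

### A.4 Proof of Proposition 3.1

By (N2), measurement errors change $\|F\|$ by at most $2a^{-1/3}$ w.h.p. This is negligible for both claims, so we take $\zeta=0$. Let $D_t=\sum_i|U^i_t|$.

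If all the $L^i$ are Gaussian, then $r$ is sub-Gaussian, and (10) gives $D_t\le D_0+\sum_{j\ge0}\phi^jr_{t-j}$. Since $|F_t|\le D_{t-1}+D_t$, the last claim of the proposition follows.

Now suppose that there are jumps. Work on the event of Lemma A.2, intersected with the event $D_0/a\le\varepsilon\sigma$, which also holds w.h.p. This event does not depend on $\alpha$ or $\beta$. Put

$$Y=\max_{t\le N}y_t/\log N,\qquad\Sigma=\sigma+Y,\qquad\omega=\varepsilon\Sigma\log N .$$

We have $\|v\|\le2\sigma$ by (a), and $\|y\|\le2Y$ by (b) and (N3).

**Step 1: the remote past.** Iterating (10) gives

$$D_{t-1}\le\sum_{j=1}^w(v+y)_{t-j}+Q_t, \tag{15}$$

where

$$Q_t=D_0+\sum_{j\ge0}\phi^{j-1}r_{t-j}+\sum_{j>w}\phi^{j-1}(v+y)_{t-j}\ \ge\ r_t .$$

The triangle inequality, $\phi^w\le\varepsilon$ and (N3) give

$$\|Q\|\le C\varepsilon\Sigma,\qquad\max_{t\le N}Q_t\le C\omega. \tag{16}$$

**Step 2: two deterministic estimates.** By (10),

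$$F_t=\sum_i\big[(\alpha+\beta\Phi^i_t)U^i_{t-1}+\beta\xi^i_t\big].$$

Hence

$$|F_t|\le\overline h\,(D_{t-1}+v_t+y_t+r_t),\qquad\text{with }\overline h\le2. \tag{17}$$

Next, fix $t<N$ and a source $i$. Collect everything except the big jumps of that source in $(t-1,t]$ into

$$H=D_{t-1}+\sum_{i'\ne i}S^{i'}_t+\sum_{i'}S^{i'}_{t+1}+r_t+r_{t+1}.$$

Then $\sum_{i'\ne i}|U_t^{i'}|\le H$, and (10) gives

$$\begin{aligned}
&|U^i_t|\ge|\Xi^i_t|-H,\qquad\big||F_t|-|\beta||U^i_t|\big|\le2H,\\
&|F_{t+1}|\ge\min_{\Phi\in[\psi,\phi]}|\alpha+\beta\Phi|\,|U^i_t|-3H .
\end{aligned} \tag{18}$$

Thus there is $j\in\{0,1\}$, depending only on $\alpha$ and $\beta$, for which

$$|F_{t+j}|\ge\underline h\,|U^i_t|-3H. \tag{19}$$

**Step 3: away from extreme jumps.** Let $\mathcal N$ be the set of $t\le N$ that lie in $[\tau,\tau+w]$ for some $\tau\in\mathcal T$. For $t\notin\mathcal N$, (15) and (17) give $|F_t|\le\overline hV_t+4Q_t$. By (a) and (16),

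$$\|F1_{\mathcal N^c}\|\le\overline h\sigma+C\varepsilon\Sigma. \tag{20}$$

**Step 4: bursts.** Let $t\in\mathcal B$, and let $i$ be the source in (c). By (15), $H\le2Q_t+Q_{t+1}$. Then (18) and (19) give

$$|F_{t+j}|\ge\underline h\,|\Xi^i_t|-C(Q_t+Q_{t+1}).$$

By (c) and (N3), the sequence $|\Xi^i_t|1_{\mathcal B}(t)$ has norm at least $(1-5\varepsilon)\sigma$. The triangle inequality and (16) now yield

$$\|F\|\ge\underline h\sigma-C\varepsilon\Sigma. \tag{21}$$

**Step 5: near extreme jumps.** Let $\tau\in\mathcal T$, let $i$ be the source of its extreme jump, and put $P_\tau=|U^i_\tau|$. By (b), (15) and (16),

$$H\le V_{\tau-1}+V_{\tau+w}+2Q_\tau+Q_{\tau+1}\le C\omega .$$

By (11), $|\Xi^i_\tau|\ge\psi y_\tau-v_\tau$. Together with (10) and (18), this gives

$$\psi y_\tau-C\omega\le P_\tau\le y_\tau+C\omega .$$

For $\tau<t\le\min(\tau+w,N)$, no further extreme jump occurs in $(\tau,t]$. Iterating (10) from time $\tau$ gives

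$$D_{t-1}\le D_\tau+V_{\tau+w}+Q_t\le P_\tau+C\omega .$$

Using (17) for these $t$, and (18) for $t=\tau$, we find

$$|F_t|\le\overline hP_\tau+C\omega\qquad\text{for }\tau\le t\le\min(\tau+w,N).$$

On the other hand, (19) gives $|F_{\tau+j}|\ge\underline hP_\tau-C\omega$.

Let $P=\max_{\tau\in\mathcal T}P_\tau/\log N$, with $P=0$ if $\mathcal T$ is empty. Then

$$\psi Y-C\varepsilon\Sigma\le P\le Y+C\varepsilon\Sigma. \tag{22}$$

Since $|\mathcal N|\le2A(w+1)$, both logarithms in (N3) are $(1+o(1))\log N$ for every nonempty subset of $\mathcal N$. Using $P\le C\Sigma$ to absorb the $o(1)$ terms, we obtain

$$\|F1_{\mathcal N}\|\le\overline hP+C\varepsilon\Sigma,\qquad\|F\|\ge\underline hP-C\varepsilon\Sigma. \tag{23}$$

**Step 6: conclusion.** Put $\Pi_N=\max(\sigma,P)$. For small $\varepsilon$, (22) implies $\Sigma\le C\Pi_N$. Combining (20), (21) and (23), and using (N1) for the upper bound, gives

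$$(\underline h-C\varepsilon)\Pi_N\le\|F\|\le(\overline h+C\varepsilon)\Pi_N .$$

Since $C$ does not depend on $\varepsilon$, this proves (6). Finally, $\Pi_N\ge z_0/(2\log a)$ by (12). □

### A.5 Proof of Theorem 4.1

Write $\|\cdot\|_n$ for the norm of $L^n(\mathbf P)$. Joint cumulants are multilinear. By Hölder's inequality, they satisfy $|\kappa(Z_1,\ldots,Z_n)|\le C_n\prod_j\|Z_j\|_n$. We also have $\|\int_0^\Delta b_s\,ds\|_n=O(\Delta)$ and $\|L_\Delta\|_n\to0$. By stationarity,

$$2(1-\rho)\operatorname{var}X_0=\operatorname{var}(X_\Delta-X_0)=\Delta\operatorname{var}L_1+O(\Delta^{3/2}). \tag{24}$$

Hence $e=L_\Delta+R$, where $R=\int_0^\Delta b_s\,ds+(1-\rho)X_0$ satisfies $\|R\|_n=O(\Delta)$.

Expand $\kappa_n(e)$ and the mixed cumulant $\kappa(e,\ldots,e,X_0)$ of order $n$ by multilinearity. Since $n\ge3$, each term that contains $R$ also contains another argument equal to $R$ or $L_\Delta$, so it is $o(\Delta)$. The term $\kappa(L_\Delta,\ldots,L_\Delta,X_0)$ vanishes by independence. Therefore

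$$\kappa_n(e)=\Delta\kappa_n(L_1)+o(\Delta),\qquad\kappa(e,\ldots,e,X_0)=o(\Delta).$$

Now expand the cumulant of $\tilde e=-\rho e+(1-\rho^2)X_0$, noting that $1-\rho^2=O(\Delta)$. The terms with one copy of $X_0$ are $o(\Delta^2)$ by the last display. Those with two copies are $o(\Delta^2)$ because $\|e\|_n\to0$. Those with more copies are $O(\Delta^3)$. Thus

$$\kappa_n(\tilde e)=(-\rho)^n\kappa_n(e)+o(\Delta^2).$$

Divide by $\kappa_n(e)$. The theorem follows from (24) and from $c_n(\rho)=(-\rho)^n+O(\Delta^{n-1})$. □

## References

[Bauer *et al.*, 2016] S. Bauer, B. Schölkopf, and J. Peters. The arrow of time in multivariate time series. In *International Conference on Machine Learning*, 2016.

[Bodik *et al.*, 2024] J. Bodik, M. Paluš, and Z. Pawlas. Causality in extremes of time series. *Extremes*, 27, 2024. arXiv:2112.10858.

[Dasgupta *et al.*, 2026] S. Dasgupta, B. D. O. Anderson, and R. Mudumbai. Reverse-time diffusion processes for discrete time linear and nonlinear systems with non-Gaussian noise. arXiv:2607.23947, 2026.

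[Gnecco *et al.*, 2021] N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49, 2021.

[Gong *et al.*, 2015] M. Gong, K. Zhang, B. Schölkopf, D. Tao, and P. Geiger. Discovering temporal causal relations from subsampled data. In *International Conference on Machine Learning*, 2015.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *International Joint Conference on Artificial Intelligence*, 2011.

[Hernández-Lobato *et al.*, 2016] D. Hernández-Lobato, P. Morales-Mombiela, D. Lopez-Paz, and A. Suárez. Non-linear causal inference using Gaussianity measures. *Journal of Machine Learning Research*, 17, 2016.

[Hoyer *et al.*, 2009] P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

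[Kent, 1978] J. Kent. Time-reversible diffusions. *Advances in Applied Probability*, 10, 1978.

[Kuśmierz *et al.*, 2016] Ł. Kuśmierz, A. Chechkin, E. Gudowska-Nowak, and M. Bier. Breaking microscopic reversibility with Lévy flights. *Europhysics Letters*, 114, 2016.

[Onsager and Machlup, 1953] L. Onsager and S. Machlup. Fluctuations and irreversible processes. *Physical Review*, 91, 1953.

[Peters *et al.*, 2009] J. Peters, D. Janzing, A. Gretton, and B. Schölkopf. Detecting the direction of causal time series. In *International Conference on Machine Learning*, 2009.

[Rootzén, 1986] H. Rootzén. Extreme value theory for moving average processes. *Annals of Probability*, 14, 1986.

[Sato, 1999] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[Weiss, 1975] G. Weiss. Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12, 1975.

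[Weiss, 1977] G. Weiss. Shot noise models for the generation of synthetic streamflow data. *Water Resources Research*, 13, 1977.
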